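# How many unmeasured confounders can causal specificity accommodate?

Claude

*Autonomous unpublished manuscript*

**Summary.** Causal specificity identifies the effects of $K$ treatments on $P$ outcomes by bounding the number of causes of each outcome and the number of effects of each treatment. With one unmeasured confounder, nearly a quarter of these effects may be active. This paper determines how that fraction depends on the number $m$ of confounders. The model is nonparametric, its outcome errors may be dependent, any $m$ treatments satisfy completeness, and any $m$ outcomes admit confounding bridges. When $K/m$ and $P/m$ are large, the largest fraction that guarantees identification has order $\min\{1,\log(KP/m^2)/m\}$. The upper and lower bounds are asymptotically within a factor of two, and they coincide when one of $\log(K/m)$ and $\log(P/m)$ is negligible relative to the other. A fixed fraction therefore accommodates only logarithmically many confounders. The impossibility result rests on a general construction: any two causal graphs with no common empty $m\times m$ block can generate the same observed distribution. The order is unchanged for binary variables. In the linear Gaussian model, identification fails at a fraction of order $\log(K/m)\log(P/m)/m$.

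**Keywords:** Causal specificity; Identification; Multiple outcomes; Multiple treatments; Proximal causal inference; Unmeasured confounding

## 1. Introduction

Studies with many treatments and many outcomes contain many potential negative controls, although the investigator seldom knows which ones are valid. Miao (2025) turned the specificity viewpoint of Hill (1965) into an assumption that makes such knowledge unnecessary. With a single confounder, his conditions hold if each outcome is affected by fewer than a quarter of the treatments and each treatment affects fewer than half of the outcomes. No factor model is required, and the outcome errors may be arbitrarily dependent.

A large study is unlikely to have only one confounder, and Miao (2025, Section 9.2) leaves open the case in which their number $m$ grows. The direct extension of his argument predicts one outcome from $m$ others. It asks any $m+1$ outcomes to have at most $(K-m)/2$ causes in total, which allows each outcome a fraction of about $1/\{2(m+1)\}$ of the treatments. Three questions arise: (i) can a better argument allow more, (ii) where does identification become impossible, and (iii) do binary variables or a linear model remove the difficulty?

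This paper answers these questions under bridge and completeness conditions, with $K/m$ and $P/m$ large. Let $\theta^*$ be the largest fraction of active effects, per treatment and per outcome, that guarantees nonparametric identification. Then

$$\{1-o(1)\}\,\rho\Big(\frac{\max(K,P)}{m}\Big)\le\theta^*\le\{1+o(1)\}\,\rho\Big(\frac{KP}{m^2}\Big),\qquad \rho(t)=\min\Big\{\frac14,\ \frac{1-t^{-1/m}}2\Big\}.\tag{1}$$

Thus the order $1/m$ can be improved by a logarithmic factor, and no further. Above the upper bound, even the causal graph is unidentified. Restricting to binary variables changes only the constant. Linearity does not restore a fixed fraction either, unless the number of variables is at least exponential in $m^{1/2}$.

Earlier approaches to unknown proxies use other information. Wu et al. (2023), Miao et al. (2023) and Zhou et al. (2024) use conditional independence or factor structures. Yu et al. (2025) allow invalid treatment proxies when a valid outcome proxy is known. Rakshit et al. (2025) allow invalid proxies of both kinds in a linear model for a single effect. In the linear case the problem is also one of separating a sparse matrix from a matrix of rank $m$. The deterministic guarantees of Chandrasekaran et al. (2011) and Hsu et al. (2011) tolerate, under incoherence, a fraction of order at most $1/m$. Miao (2025) reports a multivariate extension in a supplement that was not available to us, so our comparisons are with the direct extension described above.

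Section 2 sets out the assumptions. Section 3 gives a sufficient condition for identification, and Section 4 constructs observationally equivalent models. Section 5 combines these results to obtain (1). Section 6 treats the linear model, and Section 7 discusses limitations. All proofs are in the supplementary material at the end.

## 2. Causal specificity with several confounders

### 2.1. Notation and problem setting

Let $X=(X_1,\ldots,X_K)$ be the treatments, with values in a product set, $Y=(Y_1,\ldots,Y_P)$ the outcomes, and $U$ the unmeasured confounders. Assume $K,P\ge 2m$. A *causal graph* $G$ is a set of treatment–outcome pairs $(k,p)$. Write

$$\mathcal X_p=\{k:(k,p)\in G\},\qquad \mathcal Y_k=\{p:(k,p)\in G\},\qquad \mathcal X_T=\bigcup_{p\in T}\mathcal X_p .$$

The nonparametric model is

$$Y_p=Y_p(X_{\mathcal X_p},U,\varepsilon_p),\qquad(\varepsilon_1,\ldots,\varepsilon_P)\perp\!\!\!\perp(X,U),\tag{2}$$

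with no restriction on the dependence among the errors. Setting $X=x$ in (2) gives the potential outcome $Y_p(x)$. The laws $f(U\mid X=x)$ are defined for every $x$ and are mutually absolutely continuous.

Two models are *observationally equivalent* if they have the same $f(X)$ and the same $f(Y\mid X=x)$ for every $x$. For categorical treatments with full support, this means that they have the same $f(X,Y)$.

### 2.2. The assumptions

**Assumption 1 (Causal specificity).** For all $p$ and $k$, $|\mathcal X_p|\le a$ and $|\mathcal Y_k|\le b$.

An *$m$-slice* is a set of treatment values obtained by letting $m$ coordinates vary freely and fixing the others.

**Assumption 2 (Confounding of order $m$).**

1. *Confounding bridge.* For sets of outcomes $T,T'$ with $|T|=m$ and $|T'|\le m$, any $x,\tilde x$, and any measurable set $A$, there is a function $h$ such that
$$\Pr\{Y_{T'}(\tilde x)\in A\mid U\}=E[h\{Y_T(x)\}\mid U],$$
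with $h\{Y_T(x)\}$ integrable given every value of $X$.
2. *Completeness.* If $E\{g(U)\mid X=z\}=0$ for all $z$ in some $m$-slice, then $g(U)=0$ almost surely.

These are the conditions of proximal causal inference (Miao et al., 2018), imposed on groups of $m$ variables. They are a variant of Assumption 5 of Miao (2025): completeness is stated for $U$, and a bridge may connect two treatment values. For categorical variables they hold if the matrices $f(Y_T\mid U,x)$ and $f(U\mid X_S,x_{\bar S})$ have rank equal to the number of levels of $U$ whenever $|S|=|T|=m$. In that case $m$ only needs to be an upper bound.

Our categorical counterexamples satisfy more. Call a model *square with $Q$ levels* if:

- each treatment and outcome has $Q$ levels, and $U$ consists of $m$ variables with $Q$ levels each;
- all cell probabilities are positive;
- all the $Q^m\times Q^m$ matrices $f(Y_T\mid U,x)$, $f(U\mid X_S,x_{\bar S})$ and $f(Y_T\mid X_S,x_{\bar S})$ with $|S|=|T|=m$ are invertible.

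A square model satisfies both Assumption 2 and the $m$-variable form of Miao's assumption.

We also consider the linear model

$$Y=\beta^{\rm T}X+\alpha^{\rm T}U+\varepsilon,\qquad E(\varepsilon\mid X,U)=0,\tag{3}$$

whose graph is the support of $\beta$. The regression coefficient of $Y$ on $X$ is $\Gamma=\beta+\delta\alpha$, where $\delta=\{E(XX^{\rm T})\}^{-1}E(XU^{\rm T})$. For this model, Assumption 2 is replaced by the following.

**Assumption 2L.** The dimension $r$ of $U$ is at most $m$. Any $m$ rows of $\delta$, and any $m$ columns of $\alpha$, have rank $r$.

### 2.3. The critical breadth

Call $(a,b)$ *identifying* if any two observationally equivalent models satisfying Assumptions 1 and 2 have the same $f\{Y_p(x)\mid X=x'\}$ for all $p,x,x'$. In the linear model, require the same $\beta$ under Assumptions 1 and 2L. The *critical breadth* is

$$\theta^*=\sup\{\theta\in[0,1]:(\theta K,\theta P)\text{ is identifying}\}.$$

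Define $\theta^*_{\rm bin}$ in the same way within square models with two levels, and $\theta^*_{\rm lin}$ within linear models. Clearly $\theta^*\le\theta^*_{\rm bin}$.

## 3. Identification beyond the majority rule

**Theorem 1 (Identification).** *Let $a,b$ be nonnegative integers with $2a\le K$ and $2b<P$. Put*

$$L_s=\frac{(P-2b)\binom{K-2a}{s}-\binom{P-2b}{m+1}\binom{m-1}{s}}{\binom Ks},\qquad L=\Big\lceil\max_{1\le s\le m}L_s\Big\rceil .$$

*If $L\ge m$ and*

$$4aL\le(K-m)(L-m+1),\tag{4}$$

*then $(a,b)$ is identifying in both Model (2) and Model (3).*

For $m=1$ the conditions reduce to $4a\le K-1$ and $2b\le P-1$, which are the bounds in Miao (2025). For $m=3$ and $K=P=100$, the choice $a=b=20$ gives $L=13$ and satisfies (4). The direct extension of the majority rule allows only $a\le12$.

The gain arises because not every group of outcomes needs to have many common negative controls. It suffices to find, for each treatment, one suitable group of $L$ outcomes. That group forces two competing models to agree on more than half of the treatments, and these majorities overlap. The group is found by dependent random choice (Fox and Sudakov, 2011). The case $s=m$ is the counting argument of Kővári et al. (1954).

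## 4. Observationally equivalent causal graphs

An *empty block* of a graph consists of $m$ treatments and $m$ outcomes with no edge between them. Proximal methods use such a block as their negative controls. Call an edge $(k,p)$ *active* if the marginal law of $Y_p(x)$ depends on $x_k$.

**Theorem 2 (Equivalence).** *In each of the following cases there are two observationally equivalent square models of the form (2), with $Q$ levels and with graphs $G^0$ and $G^1$, in which every edge is active.*

*(a) The union $G^0\cup G^1$ has no empty block, and $Q$ is a sufficiently large power of two.*

*(b) The graph $G^0$ has no empty block, $G^1$ is obtained from it by adding one edge, and $Q=2$.*

The graphs in (a) are otherwise arbitrary and may have no edge in common. In (b), a test of the added edge has the same rejection probability under the two models at every sample size. The absence of an empty block therefore obstructs every method that uses only these assumptions.

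The construction stores a separate description of the confounders in the joint law of each group of $m$ outcomes, much as secret sharing schemes assign a separate parity to each qualified group (Ito et al., 1989). The two models explain each description differently. An empty block would expose the discrepancy.

Theorem 2 also explains why exclusions in (2) are imposed on the structural equations. Miao (2025) defines the causes of $Y_p$ through the law of that outcome alone. For $m\ge2$ this would be too weak: Remark S1 gives equivalent square models with no such effect and with exactly one.

A second obstruction is present for every $m$.

**Proposition 1.** *The pair $(\lceil K/4\rceil,\lceil P/4\rceil)$ is identifying in neither Model (2) nor Model (3).*

For $m=1$, this shows that the quarter in Miao's condition cannot be raised by even one treatment once $b\ge\lceil P/4\rceil$. The example is a two-block pattern of the kind familiar from outliers in two-way tables (Terbeck and Davies, 1998).

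## 5. The critical breadth in the nonparametric model

**Theorem 3 (Critical breadth).** *For every $\eta\in(0,1)$ there is $M_0$ such that the following statements hold for all $m\ge1$ and all $K,P\ge M_0m$, with $\rho$ as in (1).*

*(a) If $a\le(1-\eta)\rho\{\max(K,P)/m\}K$ and $b\le(1-\eta)P/2$, then $(a,b)$ is identifying in both Model (2) and Model (3).*

*(b) $\theta^*\le(1+\eta)\rho(KP/m^2)$.*

*(c) $\theta^*_{\rm bin}\le(1+\eta)\{1-(KP/m^2)^{-1/m}\}$.*

Parts (a) and (b) give (1). Since $\rho(t^c)\le c\rho(t)$ for $c,t\ge1$, its two sides are asymptotically within a factor of two. They coincide when $\log\{\min(K,P)/m\}=o[\log\{\max(K,P)/m\}]$. For example, if $P=m^2$ and $K=\lceil e^{\gamma m}\rceil$ with $\gamma>0$ fixed, then

$$\theta^*\longrightarrow\min\Big\{\frac14,\ \frac{1-e^{-\gamma}}2\Big\}\qquad(m\to\infty).$$

In this regime the quarter available for one confounder is recovered exactly when $\gamma\ge\log2$.

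For all sufficiently large $K/m$ and $P/m$, up to absolute constants,

$$\theta^*\asymp\theta^*_{\rm bin}\asymp\min\Big\{1,\ \frac{\log(KP/m^2)}m\Big\}.$$

In particular, as $\min(K,P)/m\to\infty$, a fixed fraction $\theta\in(0,1/4)$ can guarantee identification only if

$$m\le\{1+o(1)\}\frac{\log(KP)}{\log\{1/(1-2\theta)\}}.$$

Part (a) lets each treatment affect almost half of the outcomes. The examples behind (b) and (c) obey the small fraction on both sides.

## 6. Linear model

Theorem 2 uses the whole joint law of the outcomes. A related obstruction is already visible in regression coefficients.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For $m\ge2$ and $K,P\ge2m$, there are two observationally equivalent Gaussian models of the form (3), each with $m$ confounders and satisfying Assumption 2L. In the first, $\beta=0$. In the second, $\beta\ne0$, and the fraction of nonzero entries in every row and column of $\beta$ is at most*

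$$C\,\frac{\log(K/m)\log(P/m)}m .$$

Together with Theorem 3(a), this gives, for large $K/m$ and $P/m$,

$$\min\Big\{1,\frac{\log(K/m)+\log(P/m)}m\Big\}\lesssim\theta^*_{\rm lin}\lesssim\frac{\log(K/m)\log(P/m)}m .\tag{5}$$

Since $\theta^*_{\rm lin}\le1$, its order is determined when $\min(K,P)$ is a large fixed multiple of $m$. In general, keeping $\theta^*_{\rm lin}$ bounded away from zero requires $\max(K,P)\ge\exp(cm^{1/2})$ for some $c>0$.

The proof starts from a set-intersection matrix, the standard example of a sparse low-rank matrix without large zero blocks (Lovett, 2016; Hunter et al., 2024). It writes that matrix as the difference of two nondegenerate confounding biases. The splitting resembles the construction of Valiant (2005) for tensor codes.

## 7. Discussion

### 7.1. Reflections on dependent errors

An attraction of causal specificity is that it needs no independence among the outcome errors. The following application of Kruskal's theorem, in the manner of Allman et al. (2009), shows what such independence would provide.

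**Proposition 2.** *Consider categorical models of the form (2) with mutually independent errors, in which $f(Y_T\mid U,x)$ has rank equal to the number of levels of $U$ for every $x$ and every set $T$ of $m$ outcomes. If $P\ge3m$ and $2b\le P-m$, then $(a,b)$ is identifying within this class for every $a$.*

Thus, when $P/m$ is large, independent errors allow a fraction close to one half. Dropping independence costs a factor of two for one confounder. For $m\gg\log(KP)$, it costs a factor of order $m/\log(KP/m^2)$.

### 7.2. Limitations and extensions

The results concern guarantees over a whole model class. The counterexamples have specially chosen parameters, and the effects in Theorem 2 may be small. They do not exclude identification at generic parameter values. Estimation and computation are not addressed.

Two gaps remain. First, when $K=P$, the constant in (1) is in general determined only within a factor of two. The same factor separates the bounds for empty blocks in bipartite graphs of bounded degree (Chakraborti, 2023). By Theorem 2(a), a better identification guarantee would also be a better guarantee for that problem. Second, (5) leaves the order of $\theta^*_{\rm lin}$ open in general. The difference of two equivalent effect matrices is sparse and has rank at most $2m$, so this gap is closely related to Lovett's conjecture on zero blocks in such matrices (Hunter et al., 2024, Conjecture 1.8).

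## Supplementary material

### S1. Proof of Theorem 1

Fix two observationally equivalent models, indexed by $0$ and $1$. Call $(k,p)$ *null* if it belongs to neither graph. Each outcome has at least $K-2a$ null treatments, and each treatment has at least $P-2b$ null outcomes. Let $R_T$ be the set of treatments that are null for every outcome in $T$.

Say that a set $R$ of treatments *agrees for* $T$ if the law of $Y_T(x)$ given $X=x'$ is the same in both models whenever $x$ and $x'$ coincide outside $R$. In the linear model, say so if $\beta^0_{R,T}=\beta^1_{R,T}$. Subsets of an agreeing set also agree.

**Lemma S1.** *Let $|T|=m$ and $|T'|\le m$.*

*(i) $R_{T'}$ agrees for $T'$.*

*(ii) If $R$ and $R'$ agree for $T$ and $|R|\ge m$, then $R\cup R'$ agrees for $T$.*

*(iii) If a set $S$ of $m$ treatments agrees for both $T$ and $T'$, then every set that agrees for $T$ agrees for $T'$.*

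*Proof.* Consider Model (2). In (i), $Y_{T'}(x)=Y_{T'}(x')$, whose law given $X=x'$ is observed.

For the other parts we use the following fact. Let $V=Y_{T'}(\tilde x)$ and $W=Y_T(x)$. Suppose that the two models give the same law to $V$, and the same law to $W$, conditional on each $z$ in an $m$-slice $F$. If they give the same law to $W$ conditional on $X=x'$, then they also give the same law to $V$.

To prove the fact, fix $A$ and take the bridge $h$ from model 0. In that model,

$$\Pr(V\in A\mid X=z)=E\{h(W)\mid X=z\}$$

for all $z$. For $z\in F$, this equality and the integrability of $h(W)$ pass to model 1. Completeness then gives $\Pr(V\in A\mid U)=E\{h(W)\mid U\}$ in model 1. Integrating given $X=x'$ in each model proves the fact.

For (iii), apply it to $V=Y_{T'}(x)$ and $W=Y_T(x)$, using the slice through $x$ with free coordinates $S$.

For (ii), let $x,x'$ coincide outside $R\cup R'$. Let $x''$ equal $x'$ on $R$ and $x$ elsewhere. Take $V=Y_T(x)$, $W=Y_T(x'')$, and a slice through $x''$ whose free coordinates lie in $R$. The hypotheses on the slice hold because $R$ agrees for $T$. The hypothesis at $x'$ holds because $x''$ and $x'$ coincide outside $R'$.

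In Model (3), parts (i) and (ii) are immediate. For (iii), choose a matrix $H$ with $\alpha^0_{T'}=\alpha^0_TH$. Since $\Gamma$ is common to the two models, agreement of $S$ gives $\delta^1_S(\alpha^1_{T'}-\alpha^1_TH)=0$. Hence $\alpha^1_{T'}=\alpha^1_TH$. Therefore $\delta^0_k\alpha^0_T=\delta^1_k\alpha^1_T$ implies the same equality for $T'$. ∎

For each set $T$ of $m$ outcomes, let $D_T$ be a maximal set that contains $R_T$ and agrees for $T$. Then

$$|D_T\cap D_{T'}|\ge m\quad\Longrightarrow\quad D_T=D_{T'}.\tag{S1}$$

Indeed, $D_T$ agrees for $T'$ by (iii), and hence so does $D_T\cup D_{T'}$ by (ii). Maximality and symmetry give (S1).

Fix a treatment $k$ and a set $Z$ of exactly $P-2b$ outcomes that are null for it. Call a set of $m+1$ outcomes in $Z$ *bad* if it has fewer than $m$ common null treatments. Draw $s$ treatments uniformly without replacement, and retain the outcomes in $Z$ that are null for all of them.

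Each outcome is retained with probability at least $\binom{K-2a}s/\binom Ks$. Each bad set is retained with probability at most $\binom{m-1}s/\binom Ks$. After deleting one outcome from every retained bad set, the expected number remaining is at least $L_s$. Consequently there is a set $C\subset Z$ of exactly $L$ outcomes that contains no bad set.

Two $m$-subsets of $C$ that differ in one element have at least $m$ common null treatments. By (S1), all $m$-subsets $T$ of $C$ therefore have the same set $D_T$, which we call $D(k)$. It contains every treatment with at least $m$ null outcomes in $C$, including $k$.

There are at most $2aL$ non-null pairs involving $C$, and each treatment outside $D(k)$ accounts for at least $L-m+1$ of them. By (4),

$$K-|D(k)|\le\frac{2aL}{L-m+1}\le\frac{K-m}2 .$$

Any two sets $D(k)$ thus share at least $m$ elements, and (S1) makes them equal. Since $k\in D(k)$, the set of all treatments agrees for some $T$.

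Finally, (4) implies $K-2a\ge m$. For every outcome $p$, some set of $m$ treatments therefore agrees for both $T$ and $\{p\}$. By Lemma S1(iii), the set of all treatments agrees for $\{p\}$. ∎

### S2. Proof of Theorem 2

Let $Q=2^\ell$ and $n=Q^m$, and identify the levels of each variable with $\mathbb F_2^\ell$. All characters then take values $\pm1$. The *support* of a character $\chi(y)=\prod_p\chi_p(y_p)$ is the set of $p$ for which $\chi_p$ is nontrivial. Exactly $n-1$ nontrivial characters have support inside a given set of $m$ outcomes.

Below, a *generic* choice is one that avoids the zeros of finitely many nonzero polynomials.

#### S2.1. Structural equations from conditional laws

**Lemma S2.** *Fix a graph. For each nontrivial character $\chi$, let $g_\chi(x,u)$ be a real function that depends on $x$ only through the causes of the support of $\chi$. For all sufficiently small $c>0$,*

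$$f(y\mid x,u)=Q^{-P}\Big\{1+c\sum_\chi g_\chi(x,u)\chi(y)\Big\}$$

*is positive and is generated by Model (2) with that graph. Moreover, $E\{\chi(Y)\mid x,u\}=cg_\chi(x,u)$.*

*Proof.* Let $T$ be the support of $\chi$, and expand $g_\chi$ in characters of $(x_{\mathcal X_T},u)$. Each such character, with either sign, can be written as $\prod_{p\in T}s_p$, where $s_p=s_p(x_{\mathcal X_p},u)\in\{-1,1\}$. For small $c$, the displayed law is therefore a mixture, with constant weights, of the uniform law and laws of the form

$$Q^{-P}\Big\{1+\chi(y)\prod_{p\in T}s_p\Big\}.$$

To generate the latter, draw $W$ uniformly from $\{\chi=1\}$, and fix levels $t_p$ with $\chi_p(t_p)=-1$ for $p\in T$. Set $Y_p=W_p+t_p$ if $p\in T$ and $s_p=-1$, and set $Y_p=W_p$ otherwise. Then $Y$ is uniform on $\{\chi=\prod s_p\}$, as required. For the uniform component, take $Y=W$ uniform. Let every $\varepsilon_p$ consist of the mixture label and $W$. The last assertion follows from orthogonality of characters. ∎

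#### S2.2. The common construction

Suppose that we have the following ingredients.

- Real functions $d_1,\ldots,d_J$ of $x$.
- A vector $\psi=(\psi_0,\ldots,\psi_{n-J-1})^{\rm T}$ of functions of $x$, with $\psi_0=1$, whose components are linearly independent on every $m$-slice.
- A collection of nontrivial characters *marked* with labels in $\{1,\ldots,J\}$. For every set $T$ of $m$ outcomes, exactly one character of each label has support inside $T$.
- For each marked $\chi$ with label $j$, vector functions $\mu^0_\chi,\mu^1_\chi$ satisfying

$$(\mu^0_\chi-\mu^1_\chi)^{\rm T}\psi=d_j,\tag{S2}$$

where $\mu^i_\chi$ depends on $x$ only through the causes in $G^i$ of the support of $\chi$.

Name the nontrivial characters of $U$ as $v_1,\ldots,v_J,w_1,\ldots,w_{n-J-1}$. Choose generic functions $\phi_1,\ldots,\phi_J$ of $x$, and put $\phi^0_j=\phi_j$ and $\phi^1_j=\phi_j+d_j$. Let $X$ be uniform. In model $i$, set

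$$f^i(u\mid x)=\frac1n\Big\{1+\sigma\sum_j\phi^i_j(x)v_j(u)+\sigma\sum_{l\ge1}\psi_l(x)w_l(u)\Big\},$$

which is positive for small $\sigma>0$. With $w=(\sigma,w_1,\ldots,w_{n-J-1})^{\rm T}$, we have $E^i(v_j\mid x)=\sigma\phi^i_j(x)$ and $E^i(w\mid x)=\sigma\psi(x)$.

Apply Lemma S2, with the same $c$ in both models, to

$$g^i_\chi(x,u)=\begin{cases}v_j(u)+\mu^i_\chi(x)^{\rm T}w(u),&\chi\text{ marked with label }j,\\ \lambda_\chi^{\rm T}w(u),&\chi\text{ unmarked},\end{cases}$$

where the $\lambda_\chi$ are generic constant vectors. By (S2), $E^0(g^0_\chi\mid x)=E^1(g^1_\chi\mid x)$ for every $\chi$. The models are therefore observationally equivalent.

It remains to check the three invertibility conditions. Fix a set $T$ of $m$ outcomes.

1. Exactly $n-J-1$ unmarked nontrivial characters have support inside $T$. Their functions $g^i_\chi$, together with the constant, span the components of $w$. For each $x$, the marked characters then supply $v_1,\ldots,v_J$. These functions span all functions of $u$, so $f^i(Y_T\mid U,x)$ is invertible.
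2. On any $m$-slice, the $n-J$ components of $\psi$ are independent. Generic $\phi_j$ complete them to a basis, and so do the $\phi_j+d_j$. Hence $f^i(U\mid X_S,x_{\bar S})$ is invertible.
3. The observed conditional means of the characters supported inside $T$ span the components of $\psi$ and the $J$ functions $\phi_j+(\mu^0_\chi)^{\rm T}\psi$. For generic $\phi_j$, these also form a basis on every $m$-slice. Hence $f(Y_T\mid X_S,x_{\bar S})$ is invertible.

Both models are square. We now supply the ingredients, writing $\iota_l$ for the unit vector that selects $\psi_l$.

#### S2.3. Part (a)

Take $J=P$. Let $\mathcal I$ be the set of pairs $(p,T)$ with $|T|=m$ and $p\notin T$, and take $Q\ge|\mathcal I|+P+2$. Reserve distinct treatment levels named $0$, $\star$ and $(p,T)$ for $(p,T)\in\mathcal I$. Define

$$d^i_p(x)=|\{k\in\mathcal X^i_p:x_k=\star\}|,\qquad \nu^i_{p,T}(x)=|\{k\in\mathcal X^i_T:x_k=(p,T)\}|,$$

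$$d_p=d^0_p-d^1_p,\qquad \psi_{p,T}=d_p-\nu^0_{p,T}-\nu^1_{p,T}.$$

The constant and the functions $\psi_{p,T}$ are independent on every $m$-slice. To see this, let $S$ be the free coordinates of the slice and fix $(p,T)$. Since $G^0\cup G^1$ has no empty block, some $k\in S$ belongs to $\mathcal X^0_T\cup\mathcal X^1_T$. Changing $x_k$ from level $0$ to level $(p,T)$ changes $\psi_{p,T}$ and none of the other functions. Add generic functions to obtain the $n-P$ components of $\psi$.

For each $p$, mark one character with support $\{p\}$ by the label $p$, and take $\mu^i_\chi=d^i_p\,\iota_0$. For each $(p,T)\in\mathcal I$, mark one character with support exactly $T$ by the label $p$, and take

$$\mu^0_\chi=\nu^0_{p,T}\,\iota_0,\qquad\mu^1_\chi=-\nu^1_{p,T}\,\iota_0-\iota_{p,T}.$$

The characters can be chosen distinct because $(Q-1)^m\ge P$. Every $T$ supports exactly one character of each label, and (S2) holds in both cases.

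For the first character marked $p$, the mean $E^i[\chi\{Y(x)\}]$ equals a constant plus $c\sigma d^i_p(x)$. Every edge of $G^i$ is therefore active. ∎

#### S2.4. Part (b)

Let the added edge be $(1,1)$. Since $G^0$ lacks this edge and has no empty block, $m\ge2$. Take $J=1$ and $d_1(x)=x_1\in\{0,1\}$.

Choose $\psi$ generically, subject to $\psi_0=1$. Its $2^m-1$ components are independent on every $m$-slice. They also span all functions on any slice with at most $m-1$ free coordinates, because such a slice has at most $2^{m-1}$ points.

Mark the character with support $\{1\}$, and take $\mu^0_\chi=0$ and $\mu^1_\chi=-x_1\iota_0$.

For each set $T$ of $m$ outcomes not containing $1$, also mark the character with support $T$. At most $m-1$ treatments lie outside $\mathcal X^0_T$. For each fixed value of $x_{\mathcal X^0_T}$, the function $x_1$ is therefore a linear combination of the components of $\psi$. Let $\mu^0_\chi$ be its vector of coefficients, and let $\mu^1_\chi=0$. All requirements of Section S2.2 now hold.

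To make the edges of $G^0$ active, add $\tau\sum_{k\in\mathcal X^0_p}x_k$ to both $g^0_\chi$ and $g^1_\chi$ for the character with support $\{p\}$, for every $p$. This preserves equivalence, and it preserves invertibility for small $\tau>0$. We obtain

$$E^i\{(-1)^{Y_p(x)}\}=\text{constant}+c\tau\sum_{k\in\mathcal X^0_p}x_k-c\sigma x_1\,1\{i=1,\ p=1\}.$$

Every edge of $G^i$ is active. ∎

**Remark S1.** For $m\ge2$, let $G^0$ contain all pairs except $(1,1)$, and take $\tau=0$. In model 0, no law $f(Y_p\mid U,X)$ depends on $X$. In model 1, the only such dependence is that of $Y_1$ on $X_1$.

### S3. Proof of Proposition 1

We use a standard splitting fact: the edges of a bipartite graph can be divided between two graphs so that a vertex of degree $d$ has degree at most $\lceil d/2\rceil$ in each. To prove it, split each vertex into $\lceil d/2\rceil$ copies of degree at most two, and colour the resulting paths and even cycles alternately.

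Let the $k$th row of $\delta^0$ be $(1,k,\ldots,k^{m-1})$, and let the $p$th column of $\alpha^0$ be $(1,p,\ldots,p^{m-1})^{\rm T}$. Divide the treatments into two nearly equal halves, and likewise the outcomes. For $t\notin\{0,1\}$, obtain $\delta^1$ by multiplying the second half of the rows of $\delta^0$ by $t$. Obtain $\alpha^1$ by dividing the second half of the columns of $\alpha^0$ by $t$. All $m\times m$ minors of these four matrices are nonzero.

The matrices $\delta^0\alpha^0$ and $\delta^1\alpha^1$ differ exactly on the two off-diagonal blocks. Split these pairs into graphs $G^0,G^1$, each satisfying Assumption 1 with $(a,b)=(\lceil K/4\rceil,\lceil P/4\rceil)$. Let $\Gamma$ equal $\delta^1\alpha^1$ on $G^0$ and $\delta^0\alpha^0$ elsewhere. Then $\beta^i=\Gamma-\delta^i\alpha^i$ has support $G^i$.

Each $m\times m$ minor of $\Gamma$ is a Laurent polynomial in $t$ that is nonzero at $t=1$. Choose a rational $t\notin\{0,1\}$ at which none vanishes.

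For independent $X,\xi^0,\xi^1,\xi$, define model $i$ by

$$U=(\delta^i)^{\rm T}X+\xi^i,\qquad\varepsilon=(\alpha^{1-i})^{\rm T}\xi^{1-i}+\xi,\qquad Y=(\beta^i)^{\rm T}X+(\alpha^i)^{\rm T}U+\varepsilon.\tag{S3}$$

Both models give $Y=\Gamma^{\rm T}X+(\alpha^0)^{\rm T}\xi^0+(\alpha^1)^{\rm T}\xi^1+\xi$. Taking standard normal vectors proves the claim for Model (3).

For Model (2), read (S3) modulo a prime large enough that all the nonzero entries and minors above remain defined and nonzero. Give the four independent vectors full support, with probability greater than $1/2$ that all are zero. Up to permutations, each matrix in the definition of a square model is a convolution matrix with diagonal entries greater than $1/2$. It is invertible by diagonal dominance. Finally, $Y_p(x)$ has its unique mode at the $p$th entry of $(\beta^i)^{\rm T}x$, so the active edges in model $i$ are exactly $G^i$. ∎

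### S4. Proof of Theorem 3

Put $K'=K/m$, $P'=P/m$ and $M=\min(K',P')$. All limits are as $M\to\infty$, uniformly in the other parameters.

#### S4.1. Part (a)

Round $a$ and $b$ down to integers. Put $N=\max(K',P')$, $\gamma=1-\eta/2$ and $z=1-2a/(K-m)$. For large $M$, we have $z\ge1/2$ and

$$z\ge1-\gamma+\gamma N^{-1/m}\ge N^{-\gamma/m},$$

by the weighted arithmetic–geometric mean inequality. Also $P-2b\ge\eta P$, and $\binom{K-2a}s/\binom Ks\ge z^s$ for $s\le m$.

If $P\ge K$, take $s=m$. The subtracted term in $L_s$ vanishes, so $L\ge\eta m(P')^{\eta/2}$.

If $K>P$, take

$$s=\min\Big\{m,\ \Big\lceil\frac{(m+1)\log(eP')}{\log K'}\Big\rceil\Big\}.$$

The subtracted term is zero if $s=m$, and otherwise it is at most $(eP')^{m+1}(K')^{-s}\le1$. For $M\ge e$ we have $s\le m\log(eP')/\log K'+3$, which gives $z^s\ge(eP')^{-\gamma}/8$. Hence

$$L\ge\frac{\eta m(P')^{\eta/2}}{8e}-1 .$$

In both cases $L/m\to\infty$. Since $4a\le(1-\eta)K$, condition (4) holds for large $M$, and Theorem 1 applies. ∎

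#### S4.2. Parts (b) and (c)

Put $q_0=1-(K'P')^{-1/m}$. For large $M$ we have $q_0\ge1-e^{-1/m}\ge1/(2m)$, so $q_0K$ and $q_0P$ are at least $M/2$.

We first construct a graph with no empty block in which

$$|\mathcal X_p|\le\{1+o(1)\}q_0K,\qquad|\mathcal Y_k|\le\{1+o(1)\}q_0P.\tag{S4}$$

Let $q=1-(60K'P')^{-1/m}$. Concavity of $1-e^{-t}$ gives $1\le q/q_0\le1+\log60/\log(K'P')$. Put $\zeta=M^{-1/4}$. On $\lceil(1+\zeta)K\rceil$ treatments and $\lceil(1+\zeta)P\rceil$ outcomes, include each edge independently with probability $q$. The expected number of empty blocks is at most

$$(2eK')^m(2eP')^m(1-q)^{m^2}=(4e^2/60)^m<1/2 .$$

By Chebyshev's inequality, a degree exceeds $1+\zeta$ times its mean with probability at most $2/(\zeta^2M)=2\zeta^2$. By Markov's inequality, the fraction of such vertices on a given side exceeds $\zeta/2$ with probability at most $4\zeta$.

For large $M$, some realization therefore has no empty block and at most a fraction $\zeta/2$ of such vertices on each side. Delete them. Since $(1-\zeta/2)(1+\zeta)\ge1$, we can retain exactly $K$ treatments and $P$ outcomes. This proves (S4).

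Split the graph as in Section S3 and apply Theorem 2(a). The two graphs are different and all their edges are active, so $\theta^*\le\{1+o(1)\}q_0/2$. Proposition 1 gives $\theta^*\le1/4+o(1)$. Together these prove (b).

Part (c) is trivial if $(1+\eta)q_0\ge1$. Otherwise, for large $M$, the graph in (S4) has a missing edge. Adding it preserves (S4), and Theorem 2(b) proves (c). ∎

### S5. Proof of Theorem 4

Let $j=\lfloor m/2\rfloor$, $s=\lceil\log_2(32eK/j)\rceil$ and $t=\lceil\log_2(32eP/j)\rceil$. Independently form $2K$ *row sets*, each from $s$ uniform draws with replacement from $\{1,\ldots,2j\}$. Form $2P$ *column sets* in the same way, using $t$ draws.

The probability that some $j$ row sets lie in a common set of size $j$ is at most

$$\binom{2K}j4^j2^{-sj}\le\Big(\frac{8eK}{j2^s}\Big)^j\le\frac14 .$$

The same bound holds for column sets. A row set meets a column set with probability at most $st/(2j)$. With probability at least $2/3$, at most $6KPst/j$ pairs meet. Fix a realization with all three desired properties.

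Keep the $K$ row sets that meet the fewest column sets, and the $P$ column sets that meet the fewest row sets. Each retained row set meets at most $6Pst/j$ column sets, and each retained column set meets at most $6Kst/j$ row sets.

Let $A$ be a $K\times2j$ matrix whose rows have the retained row sets as supports. Let $B$ be a $2j\times P$ matrix whose columns have the retained column sets as supports. Take their nonzero entries positive and algebraically independent. The fraction of nonzero entries in each row and column of $AB$ is at most

$$6st/j\le C\log(K/m)\log(P/m)/m .$$

The retained row sets cover more than $j$ of the $2j$ coordinates, and so do the retained column sets. Some pair therefore meets, and $AB\ne0$.

Any $m$ rows of $A$ have rank at least $j$. Indeed, their rank equals the size of a largest matching in their support. If this were less than $j$, König's theorem would cover the support by at most $j-1$ rows and columns in total. At least $m-j+1\ge j$ row sets would then lie in a set of size at most $j-1$, a contradiction. Similarly, any $m$ columns of $B$ have rank at least $j$.

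For a generic invertible $2j\times2j$ matrix $H$, write

$$AH=(A^0,\ A^1),\qquad H^{-1}B=\begin{pmatrix}B^0\\-B^1\end{pmatrix},$$

where each $A^i$ has $j$ columns and each $B^i$ has $j$ rows. Any $m$ rows of $A^i$, and any $m$ columns of $B^i$, have rank $j$, because each of these finitely many conditions holds on a nonempty Zariski open set of $H$.

Choose generic matrices $W$ and $Z$, of sizes $K\times(m-j)$ and $(m-j)\times P$, and set

$$\delta^i=(A^i,\ W),\qquad\alpha^i=\begin{pmatrix}B^i\\Z\end{pmatrix}.$$

All their $m\times m$ minors are nonzero, and $\delta^0\alpha^0-\delta^1\alpha^1=AB$. Thus $\beta^0=0$ and $\beta^1=AB$ give the same $\Gamma$. Equation (S3), with standard normal vectors, supplies the two Gaussian models. ∎

### S6. Proof of Proposition 2

We use the following case of the theorem of Kruskal (1977). If a three-way array is a sum of $n$ rank-one arrays whose three factor matrices have full column rank, then its decomposition into $n$ rank-one arrays is unique up to order.

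Partition the outcomes into three groups, each of size at least $m$. For each $x$, the table of the first two groups has rank equal to the number of levels of $U$. That number is therefore the same in any two equivalent models. The groups are independent given $(U,X)$, so Kruskal's theorem gives a bijection $\pi_x$ with

$$f^0(u\mid x)=f^1\{\pi_x(u)\mid x\},\qquad f^0(y\mid u,x)=f^1\{y\mid\pi_x(u),x\}.$$

Suppose that $x$ and $x'$ differ only in coordinate $k$. Since $P-2b\ge m$, some set $T$ of $m$ outcomes is unaffected by $X_k$ in both models. The laws of $Y_T$ at different levels of $U$ are distinct and are unchanged between $x$ and $x'$. Hence $\pi_x=\pi_{x'}$. The bijection does not depend on $x$, and the two models give the same $f\{Y_p(x)\mid X=x'\}$ for all $p,x,x'$. ∎

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

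Chakraborti, D. (2023). Extremal bipartite independence number and balanced coloring. *European Journal of Combinatorics* 113, 103750.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A. and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization* 21, 572–596.

Fox, J. and Sudakov, B. (2011). Dependent random choice. *Random Structures & Algorithms* 38, 68–99.

Hill, A. B. (1965). The environment and disease: association or causation? *Proceedings of the Royal Society of Medicine* 58, 295–300.

Hsu, D., Kakade, S. M. and Zhang, T. (2011). Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory* 57, 7221–7234.

Hunter, Z., Milojević, A., Sudakov, B. and Tomon, I. (2024). Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510.

Ito, M., Saito, A. and Nishizeki, T. (1989). Secret sharing scheme realizing general access structure. *Electronics and Communications in Japan, Part III* 72, 56–64.

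Kővári, T., Sós, V. T. and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloquium Mathematicum* 3, 50–57.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications* 18, 95–138.

Lovett, S. (2016). Communication is bounded by root of rank. *Journal of the ACM* 63, Article 1.

Miao, W. (2025). Leveraging specificity for causal inference in observational studies. arXiv:2506.18469.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *Journal of the American Statistical Association* 118, 1953–1967.

Rakshit, P., Shi, X. and Tchetgen Tchetgen, E. (2025). Adaptive proximal causal inference with some invalid proxies. arXiv:2507.19623.

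Terbeck, W. and Davies, P. L. (1998). Interactions and outliers in the two-way analysis of variance. *Annals of Statistics* 26, 1279–1305.

Valiant, P. (2005). The tensor product of two codes is not necessarily robustly testable. In *APPROX-RANDOM 2005*, 472–481.

Wu, Y., Liu, M., Yan, J., Fu, Y., Wang, S., Wang, Y. and Sun, X. (2023). The blessings of multiple treatments and outcomes in treatment effect estimation. arXiv:2309.17283.

Yu, M., Shi, X. and Tchetgen Tchetgen, E. J. (2025). Fortified proximal causal inference with many invalid proxies. arXiv:2506.13152.

Zhou, Y., Tang, D., Kong, D. and Wang, L. (2024). Promises of parallel outcomes. *Biometrika* 111, 537–550.
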